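# Beyond One Third: When Do Creator Groups Destabilize Recommendation Platforms?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a group of content creators can be before competition over topics loses its pure Nash equilibria. We work in the bandit content creation game of Yu, Yao and Pan (2025), with $n$ creators and exposure rewards. If no group has more than $n/3+1$ members, an equilibrium exists for every user distribution, list length and temperature, and it can be computed in polynomial time. The bound is exact: for every $n\ge6$ and every larger size below $n$, one group of that size can destroy all pure equilibria in a game with two topics. Equilibria also exist whenever the two largest groups differ in size by at most one. If list lengths may vary across users, these two conditions are necessary for guaranteed existence up to a single creator, for every profile of group sizes. Engagement rewards are much less stable: a group of three can destroy all pure equilibria among arbitrarily many individual creators.

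## 1. Introduction

Many content creators are managed by agencies, which assign topics to their members so as to maximize joint revenue. Yu et al. (2025) model this practice by partitioning the players of the Content Creator Competition ($C^3$) game into groups. In the bandit version of the game, each creator selects one topic. They show that small groups barely change the equilibrium content distribution, whereas large groups can change it substantially.

These comparisons presuppose an equilibrium. Individual creators always have a pure Nash equilibrium (PNE), but Yu et al. observe that a group can remove it, and their multi-group theorem is conditional on existence. We ask which group sizes guarantee a PNE, whatever the users want and however the platform sets its parameters.

A natural guess is that a group needs a majority to cause instability. A group that dominates a topic reinforces it when a rival arrives and withdraws when the rival leaves, which can sustain an endless chase. However, the group only needs to dominate one small topic. We show that the exact threshold is one third of all creators, plus one. Below it, an ascending auction finds a PNE. Above it, there are counterexamples with two topics and top-3 recommendation.

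We then study how the threshold depends on the other groups and on the platform. For any given sizes of the rival groups, we locate it to within one creator, allowing list lengths to vary across users. Under deterministic matching, the threshold is exactly $\lceil n/2\rceil$ if at most two groups have several members, and a third such group brings it back to one third. Finally, engagement rewards, which improve the welfare guarantees of Yu et al., lower the threshold from linear in $n$ to the constant $2$.

## 2. Related Work

Games among strategic content providers were studied by Ben-Porat & Tennenholtz (2018). The $C^3$ framework is due to Yao et al. (2023), and Yao et al. (2024) let the platform set the list length and temperature separately for each user. Yu et al. (2025) introduced groups, and we use their model.

A bandit game with groups is a congestion game with coalitions (Hayrapetyan et al., 2006), or equivalently an integer-splittable singleton congestion game. Tran-Thanh et al. (2011) proved that such games have a PNE for convex costs and can lack one for semi-convex costs. Harks et al. (2018) extended existence to polymatroid games with *regular* costs. Regularity requires that an opponent's arrival never make a player's marginal unit more attractive. Our rewards violate it: under equal sharing of a unit reward, a group's second creator is worth $0$ on an uncontested topic and $1/6$ once a rival arrives. Our results replace regularity by a sharp condition on the players' sizes.

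With deterministic matching, the game is a discrete lottery Blotto game, also called a Chinese auction. Brânzei et al. (2012) showed that a PNE can fail to exist there with two items and unequal discrete budgets. Recent work on Blotto games studies the complexity of computing equilibria (Bichler & Ghosh, 2026; Pollatos & Kontogiannis, 2026). Closest in spirit is a theorem of Ben-Porat & Tennenholtz (2016) for a different model: a multi-unit Hotelling game with at least four facilities has a PNE if and only if no player owns more than half of them. We know of no earlier size threshold for the games considered here.

We borrow three ideas. The aggressive response of a contest's favorite is classical (Dixit, 1987). Our curvature condition is a discrete case of biconcavity (Ewerhart, 2014). Our algorithm is a form of deferred acceptance (Gale & Shapley, 1962; Kelso & Crawford, 1982).

## 3. Preliminary

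A bandit $C^3$ game with groups has the following components.

1. **Basic setups:** There are $m$ topics and $n$ creators, each of whom selects one topic. A mass $p_j>0$ of users is interested only in topic $j$. Scaling all masses does not affect equilibria, so we do not normalize them.

2. **Groups:** The creators form $L\ge2$ groups of sizes $n_1\ge\dots\ge n_L\ge1$. An individual is a group of size one. We call groups $2,\dots,L$ the *rivals* and write $R=n-n_1$. Group $\ell$ places $x_{\ell j}$ creators on topic $j$, whose *load* is $q_j=\sum_\ell x_{\ell j}$. Each creator there earns $v_j(q_j)$, and the group utility is $Q_\ell=\sum_{j:q_j>0}x_{\ell j}v_j(q_j)$.

3. **Exposure reward:** Top-$K$ softmax matching at temperature $\beta$ gives (Yu et al., 2025, Appendix A.1)
$$v_j(q)=\frac{p_j}{\max\{q,\ q+(K-q)e^{-1/\beta}\}}.\tag{1}$$
We write $\beta=0$ for the deterministic limit $\beta\to0$. Both $\beta=0$ and $K=1$ give $v_j(q)=p_j/q$. Unless stated otherwise, all topics share the same $K$ and $\beta$.

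4. **Engagement reward:** With attention scores $r_1\ge\dots\ge r_K\ge0$, $r_1>0$, and $\beta=0$,
$$v_j(q)=\frac{p_j}{q}\sum_{k\le\min\{q,K\}}r_k.\tag{2}$$

5. **Marginal rewards:** For $1\le x\le q$, let
$$\Delta_j(x,q)=xv_j(q)-(x-1)v_j(q-1),$$
where the second term is absent if $x=1$. The *entry gain* of group $\ell$ on topic $j$ is $\Delta_j(x_{\ell j}+1,q_j+1)$. If $x_{\ell j}\ge1$, its *exit loss* there is $\Delta_j(x_{\ell j},q_j)$.

**Definition 3.1** (PNE). An allocation is a PNE if no group can increase its utility by reassigning any of its members.

**Definition 3.2** (Admissible reward). A positive function $v$ on the positive integers is *admissible* if $v$ is non-increasing, $qv(q)$ is non-decreasing, and $1/v$ is convex.

Reward (1) is admissible, since its reciprocal is a maximum of two affine functions with non-negative coefficients. Reward (2) is a sum of admissible functions, since it equals $p_j\sum_{\tau\le K}(r_\tau-r_{\tau+1})\min\{1,\tau/q\}$ with $r_{K+1}=0$.

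## 4. Exposure Rewards

### 4.1. The one-third threshold

*Example* 1. A group of four competes with four individuals. Let $K=3$, $e^{1/\beta}=6$ and $(p_1,p_2)=(49,100)$. Write $(a,b)$ for the numbers of group members and individuals on topic 1. The following moves form a cycle.

| Move | Mover | Utility before | Utility after |
|---|---|---|---|
| $(2,0)\to(1,0)$ | group | 78.56 | 79.61 |
| $(1,0)\to(1,1)$ | individual | 14.29 | 22.62 |
| $(1,1)\to(2,1)$ | group | 72.62 | 72.67 |
| $(2,1)\to(2,0)$ | individual | 16.33 | 16.67 |

This game has no PNE (Appendix A.4), although the group has no majority. Our main results determine how small such a group can be.

**Theorem 4.1** (Existence). *Suppose every $v_j$ is admissible. In particular, the rewards may be exposure rewards with arbitrary topic-specific $K$ and $\beta$. If*
$$n_1\le\max\{n/3,\ n_2\}+1,$$
*then a PNE exists, and it can be computed with polynomially many operations in $n$ and $m$.*

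**Theorem 4.2** (Tightness). *For all integers $n\ge6$ and $g$ with $n/3+1<g<n$, there is an exposure game with two topics, $K=3$, one group of size $g$ and $n-g$ individuals that has no PNE.*

Thus, for $n\ge6$, the largest cap on group sizes that guarantees a PNE is exactly $\lfloor n/3\rfloor+1$.

The constant has a simple explanation. On a crowded topic, a group with share $s$ values its marginal creator at about $1-s$ times an individual's reward. On a topic that supports the cycle above, a group's second creator at load 3 is worth less than $2/3$ of an individual's reward, and the temperature can bring this fraction arbitrarily close to $2/3$. The two valuations can meet once $s>1/3$.

### 4.2. Computing an equilibrium

For $x,t\in[n+1]$, define the envelope
$$\bar\Delta_j(x,t)=\max\{\Delta_j(x,t'):\max\{x,t\}\le t'\le n+1\}.$$
It is non-increasing in both arguments, because $v_j$ is non-increasing. The envelope satisfies the regularity inequalities of Harks et al. (2018), but an equilibrium for the envelope need not be one for the true rewards. We therefore select one in which contested places go to the groups with the worst alternatives.

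Let $Z$ be the set of all envelope values. List the elements of $Z$, together with the midpoints between consecutive elements, as $z_1>\dots>z_M$. A *slot* is a triple $(\ell,j,x)$ with $x\in[n+1]$, representing the $x$-th creator of group $\ell$ on topic $j$. Its *bid in round* $\kappa\in[M]$ is
$$\bigl|\{t\in[n+1]:\bar\Delta_j(x,t)\ge z_\kappa\}\bigr|+\frac{\kappa}{M+1}.$$

---
**Algorithm 1** Ascending auction for topics

1. Set all bids to $0$. Each group has a queue of *raises*, ordered by round $\kappa$, then by $j$, then by $x$. A raise sets one of its slots to that slot's round-$\kappa$ bid.
2. At all times, each topic ranks its slots by decreasing bid, breaking ties by smaller $x$ and then smaller $\ell$. It accepts the top $q$ slots, where $q\ge0$ is the largest integer such that at least $q$ slots bid at least $q$.
3. While some group $\ell$ has fewer than $n_\ell$ accepted slots, one such group performs its next raise.
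4. Output the numbers $x_{\ell j}$ of accepted slots.

---

**Lemma 4.3.** *Algorithm 1 stops after $O(Lm^2n^3)$ raises with a feasible allocation. There are numbers $\mu_1,\dots,\mu_L$ with the following properties.*

1. *For all $\ell,j$, we have $\bar\Delta_j(x_{\ell j}+1,q_j+1)\le\mu_\ell$. If $x_{\ell j}\ge1$, also $\mu_\ell\le\bar\Delta_j(x_{\ell j},q_j)$.*
2. *Suppose $\mu_i\le z<z'\le\mu_\ell$ for some $z,z'\in Z$. For every topic $k$ with $x_{\ell k}\ge1$, there is an integer $t\in[q_k,n+1]$ with*
$$\bar\Delta_k(x_{ik}+1,t)\le\mu_i<\mu_\ell\le\bar\Delta_k(x_{\ell k},t).$$

The second property compares two groups at the same load $t$. It lets a failure on one topic constrain all other topics. Write $y_k=q_k-x_{1k}$.

**Lemma 4.4.** *Suppose every $v_j$ is a finite sum of admissible functions and the output of Algorithm 1 is not a PNE. Then:*

1. *Some topic $j$ has $x_{1j}\ge y_j+2$.*
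2. *For all $\ell$ and $k$, $x_{\ell k}\le x_{1k}$. Consequently $n_1\ge n_2+2$.*
3. *If all rewards are admissible, then $y_k\le2x_{1k}$ for every $k$.*

Theorem 4.1 follows by summation. If the algorithm fails, then $n_1\ge n_2+2$ and
$$3n_1-n=\sum_k(2x_{1k}-y_k)\ge2x_{1j}-y_j\ge4,$$
which together contradict the hypothesis. The remaining proofs for this section are in Appendix A.

### 4.3. Arbitrary rivals

Let $h=\max\{n_2,\lceil R/2\rceil\}$, which depends only on the rivals. The hypothesis of Theorem 4.1 is equivalent to $n_1\le h+1$. It is nearly necessary whatever the rivals' sizes are.

**Theorem 4.5.** *Fix any group sizes.*

1. *If $n_1\ge R+2$, some exposure game with these sizes and $K=1$ has no PNE.*
2. *If $n_1\ge h+3$, some exposure game with these sizes, in which all topics but at most one have $K=1$, has no PNE.*

With topic-specific list lengths, at most the single value $n_1=h+2$ is therefore undecided for each profile of rivals.

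## 5. Deterministic Matching and Engagement Rewards

Deterministic matching can tolerate larger groups, depending on how the rivals are organized.

**Theorem 5.1.** *Consider exposure rewards with $\beta=0$.*

1. *A PNE exists if $n_1\le n_2+L-1$, or if $2n_1\le n-m+2$.*
2. *Suppose at most two groups have more than one member. Then a PNE exists for all user distributions if and only if $n_1\le\lceil n/2\rceil$.*
3. *For every $n\ge9$ divisible by $3$, some game with three groups of sizes $n/3+2$, $n/3-1$, $n/3-1$ has no PNE.*

Theorem 4.12 of Yu et al. (2025) describes the multi-group PNE, if there is one, when $\beta=0$ and $n_1$ is at most the smallest load in an equilibrium of individuals. That hypothesis implies $n_1\le n/m$. Theorem 4.1 then applies if $m\ge3$, Theorem 5.1 applies if $m=2$, and $m=1$ is trivial.

**Corollary 5.2.** *Under the hypothesis of Theorem 4.12 of Yu et al. (2025), a PNE always exists.*

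Under engagement rewards, even a vanishing share of the creators can destroy all pure equilibria.

**Theorem 5.3.** *Consider engagement rewards with $\beta=0$.*

1. *If $n_1\le n_2+1$, and in particular if $n_1\le2$, a PNE exists for all attention scores.*
2. *For all $n\ge6$ and $3\le g<n$, some game with two topics, $K=3$, one group of size $g$ and $n-g$ individuals has no PNE.*

The proofs are in Appendix B. A finite game without a PNE has none after a sufficiently small perturbation of its payoffs. Hence the counterexamples in this section persist for small $\beta>0$.

## 6. Conclusion

Under exposure rewards, topic competition has a pure equilibrium whenever no group exceeds $n/3+1$ members, and this bound cannot be raised. A rival of nearly equal size also ensures existence. Engagement rewards with deterministic matching keep the second guarantee and lose the first, so their better welfare bounds come at a cost in stability. We leave open the case $n_1=h+2$ for general rivals, and the full classification of size profiles when all topics share one $K$ and $\beta$.

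# Appendix

## A. Proofs for Section 4

### A.1. Marginal rewards

For admissible $v$, put $\delta(q)=v(q)/v(q+1)-1\in[0,1/q]$. For $q\ge2$,
$$\Delta(x,q)=v(q)\bigl[1-(x-1)\delta(q-1)\bigr]\ge0.\tag{3}$$

**Lemma A.1.** *Let $v$ be a finite sum of admissible functions, and let $1\le x\le q$.*

1. $\Delta(x+1,q+1)\le\Delta(x,q)$.
2. *If $\Delta(x,q+1)>\Delta(x,q)$, then $2x\ge q+2$ and $v(q+1)<v(q)$. If moreover $v$ is admissible, then $\Delta(x,q+1)<\frac{x}{2x-1}v(q+1)$.*

*Proof.* Since $\Delta$ is linear in $v$, it suffices to treat admissible $v$. For $x=1$, we have $\Delta(2,q+1)\le v(q+1)\le v(q)$, and item 2 is vacuous.

Otherwise let $u=x-1$, $a=\delta(q-1)$ and $b=\delta(q)$. Convexity of $1/v$ gives $a\le b(1+a)$. By (3),
$$\frac{\Delta(x,q)-\Delta(x,q+1)}{v(q+1)}=b-u(a+ab-b)\ge b(1-2ua).\tag{4}$$
The right side is at least $-b$, because $ua\le1$. Since $\Delta(x+1,q+1)=\Delta(x,q+1)-bv(q+1)$, item 1 follows.

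Under the hypothesis of item 2, (4) forces $b>0$ and $2ua>1$. As $a\le1/(q-1)$, we get $2u\ge q$. Also $b\ge a/(1+a)>1/(2u+1)$, so $1-ub<x/(2x-1)$. $\square$

**Lemma A.2.** *For such rewards, an allocation is a PNE if and only if each group $\ell$ has a number $\mu_\ell$ that is at least all its entry gains and at most all its exit losses.*

*Proof.* With the other groups fixed, $Q_\ell=\sum_jU_j(x_{\ell j})$, where each $U_j$ is concave by Lemma A.1. If $\mu_\ell$ exists, then $x_{\ell j}$ maximizes $U_j(x)-\mu_\ell x$ for every $j$, so the group is best responding.

Conversely, at a PNE every entry gain is at most every exit loss. For distinct topics this follows by moving one creator, and for the same topic it follows from concavity. $\square$

### A.2. Proof for Lemma 4.3

*Proof.* Consider a topic that accepts $q$ slots. Its accepted slots bid at least $q$. Its rejected slots bid less than $q+1$, since otherwise its top $q+1$ slots would all bid at least $q+1$.

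A raise increases one bid, so it cannot decrease $q$. We claim that only the raised slot can become newly accepted. This is clear if $q$ is unchanged. If $q$ increases, every other slot now accepted already bid at least $q+1$, so it was already accepted.

Hence no group $\ell$ ever has more than $n_\ell$ accepted slots, and all loads stay at most $n$. No queue is exhausted, because all $m(n+1)$ slots of that group would then bid at least $n+1$ and be accepted. The algorithm therefore stops with a feasible allocation after at most $LMm(n+1)$ raises, where $M\le2m(n+1)^2$.

For fixed $\ell$ and $j$, bids are always non-increasing in $x$, so the accepted slots are $1,\dots,x_{\ell j}$. Let $\kappa_\ell$ be the round of the last raise of group $\ell$, and set $\mu_\ell=z_{\kappa_\ell}$. Treat the initial bids as round $0$, with $z_0=\infty$. Each slot $(\ell,j,x)$ carries its bid from round $\kappa_\ell$ or $\kappa_\ell-1$. For $t\in[n+1]$, it follows that
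$$\text{bid}\ge t\ \Rightarrow\ \bar\Delta_j(x,t)\ge\mu_\ell,\qquad \text{bid}<t\ \Rightarrow\ \bar\Delta_j(x,t)\le\mu_\ell.\tag{5}$$
The second implication holds because an element of $Z$ below $z_{\kappa_\ell-1}$ is at most $z_{\kappa_\ell}$. Applying (5) to the last accepted slot and the first rejected slot proves item 1.

For item 2, a midpoint lies between $z$ and $z'$, so $\kappa_i\ge\kappa_\ell+2$. Every bid of group $i$ thus has a larger fractional part than every bid of group $\ell$. Let $t\ge q_k$ be the integer part of the bid of the accepted slot $(\ell,k,x_{\ell k})$. The rejected slot $(i,k,x_{ik}+1)$ bids no more and has a larger fractional part, so it bids less than $t$. Now apply (5) to both slots. $\square$

### A.3. Proof for Lemma 4.4

*Proof.* **Items 1 and 2.** Take the numbers $\mu_\ell$ from Lemma 4.3. Since $\Delta\le\bar\Delta$, they bound all entry gains. By Lemma A.2, some group $i$ and topic $j$, with $X=x_{ij}\ge1$, satisfy
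$$\Delta_j(X,q_j)<\mu_i\le\bar\Delta_j(X,q_j).$$
Let $t_0+1$ be the smallest load attaining the maximum in $\bar\Delta_j(X,q_j)$. Then $t_0\ge q_j$ and $\Delta_j(X,t_0+1)>\Delta_j(X,t_0)$. Lemma A.1 gives
$$2X\ge t_0+2\ge q_j+2,\qquad v_j(t_0+1)<v_j(t_0).\tag{6}$$
Thus $x_{\ell j}\le X-2$ for every $\ell\ne i$, and $\Delta_j(\cdot,t_0+1)$ is strictly decreasing. Consequently
$$\mu_i\le\bar\Delta_j(X,q_j)=\Delta_j(X,t_0+1)<\Delta_j(x_{\ell j}+1,t_0+1)\le\bar\Delta_j(x_{\ell j}+1,q_j+1)\le\mu_\ell.$$

Item 2 of Lemma 4.3 therefore applies to $i$ and every $\ell\ne i$. Since $\bar\Delta_k(\cdot,t)$ is non-increasing, it gives $x_{\ell k}\le x_{ik}$ for all $k$. Summing over topics yields $n_i\ge n_\ell+2$ for all $\ell\ne i$. Hence $i=1$, and items 1 and 2 follow.

**Item 3.** Let $\Lambda=v_j(q_j+1)$. By Lemma A.1 and (3),
$$\mu_1<\frac{X}{2X-1}\Lambda,\qquad \mu_\ell\ge\Bigl(1-\frac{x_{\ell j}}{q_j}\Bigr)\Lambda>0\quad(\ell\ge2).\tag{7}$$

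Suppose rival $\ell$ is present on topic $k$, and take $t\ge q_k$ from Lemma 4.3. Since $2x_{\ell k}\le q_k\le t$, Lemma A.1 gives $\bar\Delta_k(x_{\ell k},t)=\Delta_k(x_{\ell k},t)$. Therefore
$$\Delta_k(x_{1k}+1,t)\le\mu_1<\mu_\ell\le\Delta_k(x_{\ell k},t).\tag{8}$$
Put $d=\delta_k(t-1)\le1/(q_k-1)$. By (3) and (8),
$$\frac{\mu_1}{\mu_\ell}\ge\frac{1-x_{1k}d}{1-(x_{\ell k}-1)d}\ge\frac{y_k-1}{q_k-x_{\ell k}}.\tag{9}$$
The last step holds because the middle fraction decreases in $d$, as $x_{1k}\ge x_{\ell k}$.

If at most two rivals are present on $k$, item 2 gives $y_k\le2x_{1k}$. Otherwise, one of the rivals present on $k$ has $x_{\ell j}\le y_j/3$. By (6) and $X\ge2$,
$$\frac{x_{\ell j}}{q_j}\le\frac{X-2}{6X-6}\le\frac{X-2}{4X-2}.$$
Then (7) gives $\mu_\ell\ge\frac{3X}{4X-2}\Lambda>\frac32\mu_1$. By (9), $3(y_k-1)<2(q_k-1)$, which is $y_k<2x_{1k}+1$. $\square$

### A.4. Proof for Theorem 4.2

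For $K=3$, rewards (1) and (2) each have the form of a topic-specific constant times a function $f$ with $f(t)=3/t$ for $t\ge3$. Put
$$A=2f(2)-f(1),\qquad B=2-f(2).$$
These are the marginals $\Delta(2,2)$ and $\Delta(2,3)$ of $f$. In particular, $A\ge0$ and $B\le1$.

**Lemma A.3.** *Let $n\ge6$ and $3\le g<n$, and suppose that*
$$1-A>\frac{g-1}{n-1},\qquad 1-B<\frac{g-2}{n-3}.\tag{10}$$
*Then some two-topic game with reward shape $f$, one group of size $g$ and $n-g$ individuals has no PNE.*

*Proof.* By (10), we can choose $\rho$ with
$$\frac{n-2}{n-1}<\rho<1,\qquad \rho B>\frac{n-g-1}{n-3}.$$
Let $v_1=\rho f$ and $v_2=\frac{n-2}{3}f$. Then $v_2(n-2)=1$, and
$$\Delta_2(g-1,n-1)=\frac{n-g}{n-1}>\rho A,\qquad \Delta_2(g-1,n-2)=\frac{n-g-1}{n-3}<\rho B.\tag{11}$$
Suppose topic 1 holds $a$ group members and $b$ individuals.

**Case 1: $a+b\le1$.** An individual on topic 2 earns at most $\frac{n-2}{n-1}$ and would earn at least $\rho$ by moving. If there is no such individual, then $g=n-1$ and the whole group is alone on topic 2. Its exit loss is $0$, so it gains by moving one member.

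**Case 2: $a\ge2$, $b=0$.** The group's utility is concave in $a$. By (11), it is larger at $a=1$ than at $a=2$, so the group gains by switching to $a=1$.

**Case 3: $a+b=2$, $b\ge1$.** The group's entry gain on topic 1 is at least $\rho B$. Its exit loss on topic 2 is at most $\Delta_2(g-1,n-2)<\rho B$.

**Case 4: $a+b\ge3$, $b\ge1$.** An individual on topic 1 earns at most $\rho$ and would earn at least $1$ by moving.

Every allocation thus admits a profitable deviation. $\square$

Example 1 is the case $A=27/52$, $B=8/13$, $\rho=0.98$.

*Proof of Theorem 4.2.* Put $d=2+3/(e^{1/\beta}-1)$, which ranges over $(2,\infty)$. For exposure rewards, $f(t)=(d+1)/(t+d-2)$ when $t\le3$. Hence $1-B=1/d$ and $1-A=2/(d(d-1))$, and (10) becomes
$$d(d-1)(g-1)<2(n-1),\qquad d>\frac{n-3}{g-2}.$$
Let $d_0=\max\{2,\frac{n-3}{g-2}\}$. It suffices to verify the first inequality at $d_0$, since a slightly larger $d$ then satisfies both.

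If $d_0=2$, that inequality says $g<n$. Otherwise $n-1=d_0(g-2)+2$ and $(d_0-3)(g-2)=n+3-3g\le-1$. Thus $2<d_0<3$, and
$$d_0(d_0-1)(g-1)-2(n-1)=d_0(d_0-3)(g-2)+d_0(d_0-1)-4\le d_0^2-2d_0-4<0.\qquad\square$$

### A.5. Proof for Theorem 4.5

At a PNE, we now let $\mu_\ell$ be the smallest exit loss of group $\ell$. It bounds the group's entry gains by Lemma A.2. It is positive, because by (3) entering a topic occupied by another group has positive gain.

For $v(q)=p/q$ and $2\le x\le q$,
$$\Delta(x,q)=\frac{p(q-x)}{q(q-1)}\le\frac{p}{4x-2},\tag{12}$$
with equality at $q\in\{2x-1,2x\}$. Since $\Delta(q,q)=0$, at a PNE no group is alone on such a topic with two or more creators.

We use three kinds of topics:

- $N\ge n_2$ *main* topics, with $v(q)=3/q$;
- $c\ge0$ *side* topics, with $v(q)=3/(5q)$;
- at most one *hub*, with $v(q)=10/(2q+1)$ for $q\le n$.

The first two arise from $K=1$, and the hub from $K=n$ and $e^{1/\beta}=2n+1$. Loads above $n$ never occur, so we extend the hub's formula, which is admissible, to all $q$. Its marginals are $\Delta(x,q)=10(2q+1-2x)/(4q^2-1)$:

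| | $q=2$ | $q=3$ | $q=4$ | $q=5$ |
|---|---|---|---|---|
| $x=1$ | $2$ | $10/7$ | $10/9$ | $10/11$ |
| $x=2$ | $2/3$ | $6/7$ | $50/63$ | $70/99$ |
| $x=3$ | | $2/7$ | $10/21$ | $50/99$ |

By Lemma A.1, each row is non-increasing from $q=5$ on.

Say that group 1 *crowds* a main or side topic if it has at least two creators there, and the hub if it has at least three. If it crowds some topic at a PNE, then $\mu_1\le50/99<3/5$. Every side topic is then occupied, and group 1 is present on every main topic of load at most 4.

**Lemma A.4.** *Suppose that at a PNE group 1 crowds some topic, and some main topic has load at most 2. Then:*

1. *$\mu_1\ge1/2$, every rival has $\mu_\ell\ge3/4$, and at most one rival has $\mu_\ell<1$.*
2. *No rival uses a side topic or has two creators on a main topic.*
3. *Every main topic has load at most 3 and contains both group 1 and a rival.*

*Proof.* Let $k$ be any main topic of load at most 2. It contains group 1. Suppose it contains no rival, so its load is 1. Every rival then has $\mu_\ell\ge3/2$, so rivals use only main topics and the hub, at loads at most 2. Group 1 is therefore alone on the topic it crowds, which gives $\mu_1\le2/7$. But its entry gain on a rival's topic is at least $1/2$, a contradiction.

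Hence $k$ holds one creator of group 1 and one of a rival $\ell^*$. The entry gains on $k$ give $\mu_1,\mu_{\ell^*}\ge1/2$, and $\mu_\ell\ge1$ for all other rivals. A main topic of load at least 4 can thus contain only groups 1 and $\ell^*$. By (12), it holds exactly two creators of each.

Suppose $\mu_{\ell^*}<3/4$. Then $\ell^*$ is also present on every main topic of load at most 3, and hence on all $N$ main topics. Since $n_{\ell^*}\le N$, it has exactly one creator on each and none elsewhere. All main loads are then at most 3, so $\mu_{\ell^*}\ge1$, a contradiction.

This proves item 1, and item 2 follows from $\mu_\ell\ge3/4$ and (12). Item 2 excludes main loads above 3, so every main topic contains group 1. Those of load 3 contain a rival by (12), and those of smaller load do so by the first paragraph. $\square$

*Proof of Theorem 4.5.* **Item 1.** Take $N=R+1$, $c=n_1-R-2$, and no hub. Suppose a PNE exists. Group 1 has more creators than there are topics, so it crowds one. The main topics then carry at most $n-c=2N$ creators, so one has load at most 2. By Lemma A.4, every main topic contains a rival, contradicting $N>R$.

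**Item 2.** By item 1, we may assume $n_1\le R+1$. Take $N=h$, $c=n_1-N-3$, and a hub. Then $N+2\le R\le2N$. Suppose a PNE exists. Group 1 has $N+c+3$ creators, so it crowds some topic. Let $q$ be the hub's load.

We first record what happens if $q\le3$. Group 1 then has at least two creators on the hub, since otherwise its entry gain would be at least $2/3$. Every rival absent from the hub has $\mu_\ell\ge10/9$. Hence:

> (H) If $q\le3$, the hub holds at most one rival creator, and any rival on a main topic of load at least 3 is that creator's group.

Suppose all main loads are at least 3. Then $q\le n-c-3N=R+3-2N\le3$. Every main topic contains a rival, so by (H) one rival is present on all $N$ main topics and on the hub. This contradicts $n_2\le N$. Lemma A.4 therefore applies. Let $y$ be the number of rival creators on the hub.

**Case 1: $q\le3$.** At least $R-1\ge N+1$ rival creators use main topics. Some main topic thus contains two distinct rivals and has load 3, contradicting (H).

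**Case 2: $q\ge4$, $y\le1$.** By Lemma A.1, group 1 has exit loss at most $\max\{2/7,10/21\}<1/2$ on the hub, contradicting Lemma A.4.

**Case 3: $q=4$, $y\ge2$.** Group 1 must crowd a main or side topic, so $\mu_1\le1/2$. Its entry gain on the hub is at least $50/99$, a contradiction.

**Case 4: $q\ge5$, $y\ge2$.** All exit losses on the hub are below 1, so its rival creators belong to one group. That group has exit loss at most $70/99<3/4$, contradicting Lemma A.4. $\square$

## B. Proofs for Section 5

### B.1. Proof for Theorem 5.1

*Proof.* **Item 1.** For fixed $m$ and group sizes, the mass vectors admitting a PNE form a finite union of closed subsets of $(0,\infty)^m$. By density, we may assume that $p_j/p_k$ is irrational whenever $j\ne k$.

Suppose Algorithm 1 fails, and use the notation of Appendix A.3. By (6),
$$\mu_1\le v_j(t_0+1)\Bigl(1-\frac{X-1}{t_0}\Bigr)\le\frac\Lambda2.$$
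Call $k$ a *deficit topic* if $y_k>x_{1k}$. By Lemma 4.4, it contains $\nu\ge2$ rivals. Each satisfies $(y_k-1)\mu_\ell\le(q_k-x_{\ell k})\mu_1$ by (9). Summing these inequalities, and using (7) and $y_j/q_j<1/2$, gives
$$(y_k-1)(2\nu-1)<\nu q_k-y_k.$$
This rearranges to $\nu(2y_k-2-q_k)<-1$. Hence $y_k=x_{1k}+1$.

Every rival $\ell$ on a deficit topic $k$ is also present on $j$. Otherwise (7) and (8), with $t\ge q_k=2x_{1k}+1$, give
$$\Lambda\le\mu_\ell\le v_k(t)\le2\Delta_k(x_{1k}+1,t)\le2\mu_1\le\Lambda.$$
Then $p_k/t=p_j/(q_j+1)$, contradicting irrationality.

Let $T$ be the number of deficit topics. Summing $x_{1k}-y_k$ over all topics gives $n_1\ge R+2-T$. Since $T\le m-1$, we get $2n_1\ge n-m+3$.

Moreover, each deficit topic contains a group $\ell\ge3$, which also has a creator on $j$. Thus $T\le\sum_{\ell\ge3}(n_\ell-1)$, and $n_1\ge n_2+L$. Both hypotheses of item 1 therefore fail.

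**Item 2.** Here $n_2+L-1=R+1$, and $n_1\le R+1$ is equivalent to $n_1\le\lceil n/2\rceil$. Apply item 1 above and item 1 of Theorem 4.5.

**Item 3.** Write the sizes as $N+4,N+1,N+1$, with $N\ge1$. Take $N$ main topics of mass 3 and a topic $0$ of mass $7.2$. Suppose a PNE exists, and define $\mu_\ell$ as in Appendix A.5. Group 1 has at least four creators on topic 0 or at least two on a main topic, so $\mu_1<3/5$ by (12).

**Case 1: a main topic $k$ has load at most 2.** Group 1 is present there, so some rival $\ell$ is absent, and $\mu_\ell\ge1$. This rival has at most one creator on each main topic, and uses only those of load at most 3. It has at most two creators on topic 0, and two only if $q_0\le5$, since $\Delta_0(2,q)\le0.96$ for $q\ge6$. To place $N+1$ creators, it must have two on topic 0 and use every main topic except $k$. The total load is then at most $5+2+3(N-1)<n$, a contradiction.

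**Case 2: all main loads are at least 3, and one equals $t\ge4$.** Then $q_0\le5$. The $\nu\ge2$ groups on that main topic have exit losses there summing to $3(\nu-1)/(t-1)\le\nu-1$. Their entry gains on topic 0 sum to at least $7.2(\nu-1)/(q_0+1)>\nu-1$, a contradiction.

**Case 3: all main loads equal 3.** Then $q_0=6$. If group 1 has at most three creators on topic 0, it has at least two on some main topic. Hence $\mu_1\le1/2<18/35=\Delta_0(4,7)$, and it gains by moving a creator to topic 0. Otherwise $\mu_1\le\Delta_0(4,6)=0.48$. Group 1 then has at most one creator on some main topic, where its entry gain is at least $1/2$, again a contradiction. $\square$

### B.2. Proof for Theorem 5.3

*Proof.* Reward (2) is a sum of admissible functions, so item 1 follows from Lemma 4.4.

For item 2, take $r_1=1$ and $r_2=r_3=r\in[0,1]$. Then $f(1)=\frac{3}{1+2r}$ and $f(2)=\frac{3(1+r)}{2(1+2r)}$. Hence
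$$1-B=s,\qquad 1-A=2s,\qquad\text{where } s=\frac{1-r}{2(1+2r)}$$
ranges over $[0,1/2]$. Condition (10) becomes
$$\frac{g-1}{2(n-1)}<s<\frac{g-2}{n-3}.$$
The left endpoint is below $1/2$ because $g<n$. It is below the right endpoint because $g-1\le2(g-2)$ for $g\ge3$. A suitable $s$ therefore exists, and Lemma A.3 completes the proof. $\square$
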